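\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{polyrule}{Rule}[section]

\newcommand{\Dense}{\textsc{Dense}$(\Gamma)$}
\newcommand{\FAST}{\textsc{Feedback Arc Set in Tournaments}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\ext}{\mathrm{ext}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Which dense ranking $r$-CSPs admit polynomial kernels?\\[2pt]
\large A classification for monotone languages of large arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
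\noindent In a dense ranking $r$-CSP, every set of $r$ vertices carries a constraint on its relative order, and one asks for a ranking that violates at most $k$ constraints. Kernels for such problems are known under sufficient conditions, such as the simple characterization of Perez. We give necessary and sufficient conditions for \emph{monotone} constraint languages (those closed under strengthening a constraint) of large enough arity. For $r \ge 6$, the problem is fixed-parameter tractable if consistent rankings have bounded VC-dimension over pairs of vertices, and is NP-complete for $k=0$ otherwise. For $r \ge 11$, and assuming $\mathrm{coNP} \not\subseteq \mathrm{NP/poly}$, a tractable problem has a polynomial kernel if and only if its language excludes a tree-like obstruction that we call a selector. For $r \ge 7$, and assuming $\mathrm{P} \ne \mathrm{NP}$, we also determine when all instances with more than linearly many vertices in $k$ are polynomial-time solvable. The algorithms are deterministic and need no assumption on arity or monotonicity, except that the polynomial kernel is in general a polynomial compression.
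\end{abstract}

\section*{Introduction}

A parameterized problem is \emph{fixed-parameter tractable} (FPT) if instances of size $n$ with parameter $k$ can be decided in time $f(k)\,n^{O(1)}$. A \emph{polynomial compression} is a polynomial-time reduction to some language whose output has size $k^{O(1)}$. It is a \emph{polynomial kernel} if that language is the problem itself. A kernel whose output has $O(k)$ vertices is a \emph{linear vertex-kernel}.

We study these notions for dense ranking $r$-CSPs. An instance specifies, for every set of $r$ vertices, which orderings of that set are allowed. The goal is to rank all vertices while violating at most $k$ of these constraints. The standard examples are \FAST{} and \textsc{Dense Betweenness}. The kinds of constraints that may be used form a \emph{language} $\Gamma$, and we write \Dense{} for the resulting problem. Density makes many of these problems much easier than their sparse versions. We ask for which languages it does so. \\

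\noindent \textbf{Related results.} Ailon and Alon~\cite{AA07} proved hardness results for a broad family of dense ranking problems. \FAST{} and \textsc{Dense Betweenness} have subexponential parameterized algorithms~\cite{ALS09,KS10} and linear vertex-kernels~\cite{BFG11,PPT11}. Karpinski and Schudy~\cite{KS11} introduced \emph{fragile} and \emph{weakly fragile} constraints and gave approximation schemes for them. The closest work to ours is that of Perez~\cite{Per12}. He obtained linear vertex-kernels for \emph{simply characterized} problems that have a constant-factor approximation, and for \textsc{$r$-Dense Feedback Arc Set}, which is not simply characterized. He asked whether (weakly) fragile problems have polynomial kernels. All these conditions are only sufficient.

Without density, the satisfiability of ordering constraints was classified by Bodirsky and K\'ara~\cite{BK10}, and kernels are known for the parameterization above average~\cite{GIMY12,MMZ15}. Boolean CSPs with a constraint on every $r$-set were studied, mainly for approximation, in~\cite{ALS25,CFLL26}. In that setting, Anand, Lee and Sharma~\cite{ALS25} use VC-dimension to bound the number of satisfying assignments. For rankings the analogous dimension may be finite or infinite, depending on the language. It differs from the VC-dimension of permutations of Raz~\cite{Raz00}, which is bounded as soon as all constraints are non-trivial. \\

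\noindent \textbf{Our results.} A language is \emph{monotone} if forbidding more orderings in one of its constraints gives another of its constraints. The fragile constraints of a given arity form a monotone language. So does any class defined by forbidding certain sets of orderings to be allowed together. Classifying monotone languages thus amounts to finding the weakest notion of fragility that still gives algorithms.

The answer involves three combinatorial properties, defined in Section~\ref{sec:prelim}. Informally, $\Gamma$ has \emph{finite dimension} if rankings that satisfy all constraints can orient only boundedly many pairs freely. It is \emph{rigid} if this remains true when the constraints inside a small part of the instance are ignored. It is \emph{branching} if an instance can offer a choice between exponentially many alternatives, each of which frees many pairs at a small cost.

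\begin{maintheorem}
Let $\Gamma$ be a language of arity $r \ge 2$, and let $n$ denote the number of vertices.
\begin{enumerate}[(1)]
\item If $\Gamma$ has finite dimension, then \Dense{} is solvable in time $2^{O(k\log k)}n^{O(1)}$. If $\Gamma$ is monotone, $r \ge 6$ and the dimension is infinite, then \Dense{} is NP-complete for $k=0$.
\item If $\Gamma$ has finite dimension and is not branching, then \Dense{} has a polynomial compression. It then has a polynomial kernel if it is NP-hard, or if $\Gamma$ is monotone and $r \ge 7$. If $\Gamma$ is monotone and branching and $r \ge 11$, then \Dense{} has no polynomial compression unless $\mathrm{coNP} \subseteq \mathrm{NP/poly}$.
\item If $\Gamma$ is rigid, then for some constant $C$ the instances with $n \ge C(k+1)$ are solvable in polynomial time, so \Dense{} has a linear vertex-kernel. If $\Gamma$ is monotone and not rigid and $r \ge 7$, then for every $\delta>0$ the problem is NP-complete on instances with $k \le n^{\delta}$.
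\end{enumerate}
\end{maintheorem}

Assuming $\mathrm{coNP} \not\subseteq \mathrm{NP/poly}$, this settles fixed-parameter tractability and polynomial kernelization for every monotone language of arity at least $11$. The two properties turn out to differ. For example, let $r \ge 12$ be even and allow all constraints with at most $q$ satisfying orderings. The problem has a linear vertex-kernel for $q<2^{r/2-1}$. It is FPT without a polynomial kernel for $q=2^{r/2}-1$, and NP-complete with $k=0$ for $q=2^{r/2}$. Weakly fragile languages of arity at least $3$ and simply characterized languages are all rigid. For $r\ge3$, the question of Perez thus falls in the easiest case of the theorem.

Sections~\ref{sec:fpt} and~\ref{sec:kernel} contain the algorithms. They use tools from learning theory where earlier kernels used an approximate solution and small conflicts. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:examples} classifies several concrete problems.

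\section{Preliminaries}
\label{sec:prelim}

A \emph{ranking} of a finite set is a linear order on it. A ranking of $m$ vertices has $m+1$ \emph{gaps} in which a vertex can be inserted. A \emph{language} $\Gamma$ of arity $r$ is a family of sets of rankings of $\{1,\dots,r\}$ that is closed under renaming the elements and has a non-empty member. It is \emph{monotone} if every subset of a member, including the empty set, is a member. The language is always fixed, and hidden constants depend on it.

An \emph{instance} $R$ of $\Gamma$ consists of a set $V$ of $n$ vertices and, for every $r$-set $S \subseteq V$, a set $\Sat(S)$ of rankings of $S$ which is a copy of a member of $\Gamma$. We refer to $S$ as a \emph{constraint}. A ranking $\sigma$ \emph{violates} $S$ if $\sigma|_S \notin \Sat(S)$. \\

\noindent\fbox{\begin{minipage}{0.96\textwidth}
\Dense{}:\\
\textbf{Input}: An instance $R$ of $\Gamma$ and an integer $k \le n^r$.\\
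\textbf{Parameter}: $k$.\\
\textbf{Question}: Is there a \emph{solution}, that is, a ranking of $V$ violating at most $k$ constraints?
\end{minipage}}\\[0.3cm]

The instance induced by $U \subseteq V$ is denoted $R[U]$. A ranking of $U$ is \emph{consistent} if it violates no constraint of $R[U]$, and $\Con(U)$ is the set of such rankings. It is \emph{$A$-consistent} if every constraint of $R[U]$ that it violates is contained in $A$.

A \emph{comparison} is a statement $u<v$ about two distinct vertices. A \emph{test} is a conjunction of one or two comparisons. Let $P$ be a set of pairs of vertices, and $V(P)$ the union of these pairs. A family of rankings \emph{shatters} $P$ if it realizes all $2^{|P|}$ orientations of $P$.

\begin{definition}[Dimension]
The \emph{dimension} of $\Gamma$ is the supremum of $|P|$ over all sets $P$ shattered by the consistent rankings of an instance of $\Gamma$.
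\end{definition}

\begin{definition}[Rigidity]
An \emph{$(m,m')$-pocket} is an instance whose vertex set is a disjoint union $V(P) \cup Z$, with $|P|=m$ and $|Z|=m'$, and whose $V(P)$-consistent rankings shatter $P$. The language $\Gamma$ is \emph{rigid} if, for some $h\ge1$, it has no $(h,h)$-pocket.
\end{definition}

\begin{definition}[Branching]
An \emph{$h$-selector} consists of an instance, a test for each non-root node of the complete binary tree of depth $h$, and a family $F_\ell$ of rankings of the instance for each leaf $\ell$, such that:
\begin{enumerate}[(i)]
\item $F_\ell$ shatters some set of $h$ pairs;
\item a member of $F_\ell$ passes the test of a node $u$ if and only if $u$ is on the path from the root to $\ell$;
\item every member of $F_\ell$ violates at most $(5h)^r$ constraints.
\end{enumerate}
The language $\Gamma$ is \emph{branching} if it has an $h$-selector for every $h \ge 1$.
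\end{definition}

\noindent \textbf{Tools.} We view a ranking as a Boolean function on pairs. By the Sauer--Shelah lemma~\cite{Sau72}, a family of rankings of at most $n$ vertices that shatters no set of $m$ pairs has at most $n^{2m}$ members.

\begin{observation}
\label{obs:list}
Let $V=\{v_1,\dots,v_n\}$ and let $i_0,m$ be constants. For $i_0 \le i \le n$, let $E_i$ be a family of rankings of $\{v_1,\dots,v_i\}$, with membership decidable in polynomial time. Suppose that members of $E_{i+1}$ restrict to members of $E_i$, and that no $E_i$ shatters $m$ pairs. Then $E_n$ can be listed in polynomial time.
\end{observation}

Indeed, each $E_i$ has polynomial size, and $E_{i+1}$ is found by inserting $v_{i+1}$ in every gap of every member of $E_i$. In particular, if $\Gamma$ has finite dimension, then $\Con(U)$ can be listed in polynomial time for any $U$. We also use two known results, stated here for rankings. The first is the bound on the recursive teaching dimension of VC classes.

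\begin{theorem}[Chen, Cheng and Tang~\cite{CCT16}; see also~\cite{HWLW17}]
\label{thm:teach}
For every $d$ there is $g \ge 1$ with the following property. Let $F$ be a non-empty family of rankings of a finite set that shatters no $d+1$ pairs. Then there are $\sigma \in F$ and a set $K$ of at most $g$ vertices such that no other member of $F$ agrees with $\sigma$ on $K$.
\end{theorem}

\begin{theorem}[Shelah, Hodges; see~{\cite[Theorem~3]{ALMM19}}]
\label{thm:ladder}
For every $m$ there is $H$ with the following property. In the complete binary tree of depth $H$, label each internal node by a pair of vertices, and the two edges below it by the two orientations of that pair. Label each leaf by a ranking of $V$ that follows the orientations on its path. Then there are leaf labels $\theta_1,\dots,\theta_m$ and comparisons $q_1,\dots,q_m$, each on a pair labelling the tree, such that $\theta_i$ satisfies $q_j$ if and only if $i \le j$.
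\end{theorem}

\section{Finite dimension and fixed-parameter tractability}
\label{sec:fpt}

In this section $\Gamma$ has finite dimension $d$. The number of solutions need not be bounded by $f(k)n^{O(1)}$, so we do not list them. We first find a solution up to the position of $k$ vertices, and then repair it.

A \emph{partial solution} is a pair $(U,\sigma)$ with $|V \setminus U| \le k$ and $\sigma \in \Con(U)$. It is \emph{maximal} if no vertex can be inserted in $\sigma$ while keeping it consistent. This can be checked in polynomial time. The next proof adapts the leave-one-out argument of learning theory~\cite{HLW94}.

\begin{lemma}
\label{lem:count}
There are at most $2^{O(k)}n^{O(1)}$ maximal partial solutions, and they can be listed in time $2^{O(k)}n^{O(1)}$.
\end{lemma}

\begin{proof}
For each $A \subseteq V$, apply Theorem~\ref{thm:teach} repeatedly to $\Con(A)$, removing one member at a time. This orders $\Con(A)$ and gives each member $\sigma$ a set $K(\sigma)$ of at most $g$ vertices on which it differs from all later members. For a ranking $\omega$ of $W \subseteq A$, let $\ext_A(\omega)$ be the last member of $\Con(A)$ that extends $\omega$, if there is one. Then $\ext_A(\sigma|_W)=\sigma$ whenever $K(\sigma) \subseteq W$.

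For $W \subseteq V$ and $\omega \in \Con(W)$, we extend $\omega$ to a tournament $\Theta(W,\omega)$ on $V$. Each $v \notin W$ is put in the gap of $\omega$ given by $\ext_{W\cup\{v\}}(\omega)$. Two vertices $u,v$ put in the same gap are oriented as in $\ext_{W \cup\{u,v\}}(\omega)$. When an extension does not exist, we make a fixed arbitrary choice.

Choose $W$ by omitting each vertex independently with probability $p=1/(4g+1)$. Fix a partial solution $(U,\sigma)$ and condition on the event $W \subseteq U$, which has probability at least $p^k$. Call $E \subseteq U\setminus W$ an \emph{error} if it meets $K(\sigma|_{W \cup E})$ and consists of one vertex, or of two vertices consecutive in $\sigma|_{W \cup E}$. If there is no error, then $\Theta(W,\sigma|_W)$ agrees with $\sigma$ on $U$. For a given set $A=W \cup E$, there are at most $g$ possible errors of size one and $2g$ of size two. Moreover $\Pr[W=A \setminus E]=(4g)^{-|E|}\Pr[W=A]$. The expected number of errors is therefore at most
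$$\sum_{A \subseteq U}\Pr[W=A]\Big(\frac{g}{4g}+\frac{2g}{16g^2}\Big) < \frac12 .$$
Hence, for some $W$, at least a fraction $p^k/2$ of the maximal partial solutions are restrictions of one of the $n^{O(1)}$ tournaments $\Theta(W,\omega)$.

Let $(U,\sigma)$ be maximal and a restriction of a tournament $\Theta$. Consider the cyclic triangles of $\Theta$, together with the constraints on which $\Theta$ induces a violating ranking. Then $V \setminus U$ is an inclusion-minimal hitting set of these sets. They have size at most $r+1$, so the usual bounded search tree shows that there are at most $(r+1)^k$ minimal hitting sets of size at most $k$. This proves the bound.

We list the maximal partial solutions by adding the vertices one at a time. Suppose those of $R[V\setminus\{v\}]$ are known, and let $(U,\sigma)$ be maximal in $R$. Its restriction to $V\setminus\{v\}$ extends to some $(U',\sigma')$ in the known list. Inserting $v$ in a suitable gap of $\sigma'$ gives a ranking $\tau$ that extends $\sigma$. By maximality, $(U'\cup\{v\})\setminus U$ is a minimal hitting set of the constraints violated by $\tau$. So we try every $(U',\sigma')$, every gap and every minimal hitting set of size at most $k$, and keep the results that are maximal partial solutions.
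\end{proof}

The repair step moves up to $k$ vertices, and each of them can go to $n+1$ gaps. We show that only polynomially many of these choices survive a simple pruning.

\begin{lemma}
\label{lem:repair}
Given a ranking $\tau$ of $V$, one can find a solution in time $2^{O(k \log k)}n^{O(1)}$, provided that some solution $\sigma$ agrees with $\tau$ outside a set $Y$ of at most $k$ vertices, each of which lies in a constraint violated by $\sigma$.
\end{lemma}

\begin{proof}
Assume $k \ge 1$, let $q=rk+1$, and number the gaps of $\tau$ from $0$ to $n$. We try all values of the following data:
\begin{itemize}
\item a residue modulo $q$, defining the set $Z$ of vertices whose position in $\tau$ has this residue;
\item a map $\chi : V \to \{1,\dots,k\}$ from a $k$-perfect hash family~\cite{AYZ95}, composed with a permutation of the colours;
\item indices $a_1,\dots,a_k \in \{1,\dots,r(k+1)\}$ and residues $\rho_1,\dots,\rho_k$ modulo $q$.
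\end{itemize}
There are $2^{O(k\log k)}n^{O(1)}$ choices. For each of them we explore a search tree. A node of depth $j$ is a ranking obtained from $\tau$ by moving vertices $y_1,\dots,y_j$ to specified gaps of $\tau$, with vertices in the same gap ordered by $\chi$. We stop if a node is a solution. Otherwise, if $j<k$, we list the vertices of its first $k+1$ violated constraints and let $y_{j+1}$ be entry number $a_{j+1}$ of this list. We create a child for each gap congruent to $\rho_{j+1}$, by moving $y_{j+1}$ there. The child is kept only if:
\begin{enumerate}[(a)]
\item $y_1,\dots,y_{j+1}$ are distinct, lie outside $Z$, and are ranked by strictly increasing $\chi$;
\item its restriction to $Z \cup\{y_1,\dots,y_{j+1}\}$ violates no constraint that meets $Z$.
\end{enumerate}

\emph{Correctness.} At most $rk$ vertices lie in constraints violated by $\sigma$, so some $Z$ avoids them all, and in particular avoids $Y$. Some $\chi$ is strictly increasing along $\sigma|_Y$. Then $\sigma$ is obtained from $\tau$ by moving each vertex of $Y$ to a suitable gap. Suppose a node has made some of these moves and is not a solution. One of its first $k+1$ violated constraints is satisfied by $\sigma$, and so contains a vertex of $Y$ that has not been moved. For the right $a_{j+1}$ and $\rho_{j+1}$, the move of this vertex gives a child, which satisfies (a) and (b). Thus some choice of the data leads to a solution.

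\emph{Size of the tree.} We follow Pajor's proof of the Sauer--Shelah lemma~\cite{Paj85}. Say that a node \emph{decides} the pairs $\{y,z\}$ where $y$ is a vertex it has moved and $z \in Z$. Say that a set $F$ of nodes \emph{controls} $P$ if $P$ is shattered by those members of $F$ that decide all pairs of $P$. We claim that any non-empty set $F$ of nodes of the same depth controls at least $|F|$ sets.

A single node controls the empty set. If $|F| \ge 2$, consider the lowest common ancestor of $F$. All its children move the same vertex $y$, and the members of $F$ use at least two gaps for $y$. These gaps are congruent modulo $q$, so some $z \in Z$ lies between them. The pair $e=\{y,z\}$ is decided by all of $F$, and its orientation splits $F$ into non-empty parts $F_0,F_1$. No set controlled by $F_0$ or $F_1$ contains $e$. If both control $P$, then $F$ controls $P \cup\{e\}$. The claim follows by induction.

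Now let $P$ be controlled, and restrict to $V(P)$ the nodes that witness it. By (b) they satisfy all constraints meeting $Z$. By (a) they induce one common ranking on $V(P)\setminus Z$. Replace the constraints inside $V(P) \setminus Z$ by constraints of $\Gamma$ that this ranking satisfies. All the witnesses become consistent, so $|P| \le d$. Each level of the tree therefore has at most $n^{2d}$ nodes.
\end{proof}

\begin{theorem}
\label{thm:fpt}
If $\Gamma$ has finite dimension, then \Dense{} is solvable in time $2^{O(k\log k)}n^{O(1)}$.
\end{theorem}

\begin{proof}
Extend each maximal partial solution arbitrarily to a ranking $\tau$ of $V$, and apply Lemma~\ref{lem:repair}. If $\sigma$ is a solution, let $Y$ consist of one vertex from each constraint it violates. Then $\sigma|_{V \setminus Y}$ extends to a maximal partial solution, and the corresponding call succeeds.
\end{proof}

\section{Kernelization algorithms}
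\label{sec:kernel}

\subsection{Rigid languages}

The rigid case is short, and it introduces an idea used again in the general case.

\begin{theorem}
\label{thm:rigid}
If $\Gamma$ has no $(h,h)$-pocket, then instances of \Dense{} with $n \ge h(2^hrk+2h+1)$ are solvable in polynomial time. In particular, \Dense{} has a linear vertex-kernel.
\end{theorem}

\begin{proof}
Fix $2^hrk+2h+1$ disjoint sets $Z_j$ of $h$ vertices each. Let $\alpha$ be a ranking of a set $A$ with $|A| \le 2h$. Call $\alpha$ \emph{admissible} if it extends to an $A$-consistent ranking of $A \cup Z_j$ for all but at most $rk$ of the sets $Z_j$ disjoint from $A$. The constraints violated by a solution meet at most $rk$ sets $Z_j$, so all restrictions of a solution to at most $2h$ vertices are admissible.

Let $E_i$ consist of the rankings of the first $i$ vertices whose restrictions to at most $2h$ vertices are all admissible. Suppose that $E_i$ shatters a set $P$ of $h$ pairs, and take $2^h$ admissible rankings of $V(P)$ that show it. Some $Z_j$ avoids $V(P)$ and is an exception for none of them. Then $R[V(P) \cup Z_j]$ is an $(h,h)$-pocket, a contradiction. So Observation~\ref{obs:list} lists $E_n$, which contains all solutions.
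\end{proof}

In the rest of this section, $\Gamma$ has finite dimension and no $h$-selector, for a fixed $h \ge 1$. By Theorem~\ref{thm:fpt} we may assume $k,n \ge 2$. We first cover the solutions by $n^{O(1)}$ rankings, called centers. We then give a rule that replaces a sizeable fraction of the centers by a few small problems, and apply it until no center is left.

\subsection{Centers}

\begin{lemma}
\label{lem:centers}
For some $\lambda=O(k^4\log^3 n)$, one can compute in polynomial time a set of rankings of $V$, called \emph{centers}, such that every solution agrees with some center after deleting at most $\lambda$ vertices.
\end{lemma}

\begin{proof}
Identify $V$ with $\{1,\dots,n\}$. A \emph{window} is a union of one or two non-empty intervals. Consider each window $B$ and each two members of $\Con(B)$. If they disagree on $L$ pairwise disjoint pairs, record one such matching. This gives $n^{O(1)}$ matchings. In a random colouring of $V$ with $k+1$ colours, a given colour class contains no pair of a given matching with probability at most $e^{-L/(k+1)^2}$. So for a suitable $L=O(k^2\log n)$, the method of conditional expectations finds a colouring in which every class contains a pair of every recorded matching. Consequently:
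\begin{quote}
$(\dagger)$ if $B$ is a window, $W$ is a colour class, and two members of $\Con(B)$ agree on $B \cap W$, then they agree after deleting at most $2L$ vertices.
\end{quote}

We build one center for each colour class $W$ and each $\omega \in \Con(W)$. A window $B$ is \emph{bad} if no member of $\Con(B)$ agrees with $\omega$ on $B \cap W$. Compute a hitting set $Q$ of the bad windows by the greedy algorithm, which is optimal up to a factor $O(\log n)$. For any two maximal intervals $J,J'$ of $V\setminus Q$, possibly equal, choose $\sigma_{JJ'} \in \Con(J \cup J')$ agreeing with $\omega$. Use it to orient the pairs with one vertex in $J$ and the other in $J'$. This defines a tournament $\Theta$ on $V \setminus Q$. Delete a maximal family of vertex-disjoint cyclic triangles, and extend the remaining ranking arbitrarily to $V$. This is the center.

Let $\sigma$ be a solution, and let $Y$ consist of one vertex from each constraint it violates. Take a class $W$ avoiding $Y$, and $\omega=\sigma|_W$. Then $Y$ meets all bad windows, so $|Q|=O(k\log n)$. Let $I \subseteq J$ and $I' \subseteq J'$ be maximal intervals of $V \setminus (Q \cup Y)$. By $(\dagger)$, the rankings $\sigma$ and $\sigma_{JJ'}$ agree on $I \cup I'$ after deleting at most $2L$ vertices. There are $O(k^2\log^2n)$ choices of $I,I'$. Hence $\Theta$ agrees with $\sigma$ outside a set $E$ of $O(k^4\log^3n)$ vertices. Every cyclic triangle meets $E$, so at most $3|E|$ vertices are deleted with the triangles.
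\end{proof}

We say that a solution is \emph{close} to a center if they agree after deleting at most $\lambda$ vertices.

\subsection{Hard patterns}

We fix the following numbers. The first two are constants, and $\kappa$, $1/\gamma$ and $D$ are polynomial in $k+\log n$:
$$w=13h\,8^h,\qquad b=5h\,w^h,\qquad \kappa=2\big(5h+2^hb(\lambda+rk)\big),\qquad \gamma=\tfrac14\kappa^{-5h},\qquad D=\lceil hw/\gamma\rceil .$$
A \emph{pattern} $T$ is a sequence of at most $h$ tests, each involving at most three vertices. Its set of vertices is $V(T)$. A ranking \emph{passes} $T$ if it passes all its tests.

\begin{definition}[Witness]
Let $\theta$ be a center and $T$ a pattern. A \emph{witness} for $(\theta,T)$ is a pair $(A,X)$ with $V(T) \subseteq A \subseteq X \subseteq V$, $|A| \le 5h$ and $|X| \le \kappa$, with the following property. For every $B \subseteq V \setminus X$ with $|B| \le b$, there are $2^h$ rankings of $A \cup B$ that are $A$-consistent, pass $T$, agree with $\theta$ on $B$, and together shatter $h$ pairs.
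\end{definition}

Each of these rankings violates at most $(5h)^r$ constraints, so a witness can supply one leaf of a selector. A witness remains one if $X$ is enlarged within the size bound.

\begin{lemma}
\label{lem:hard}
In polynomial time, one can either find a solution or declare some pairs $(\theta,T)$ \emph{hard}, so that:
\begin{enumerate}[(i)]
\item each hard pair comes with a witness $(A_{\theta,T},X_{\theta,T})$ such that $|X_{\theta,T}| \le \kappa/2$;
\item if a solution is close to $\theta$ and passes $T$, then $(\theta,T)$ is hard.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\theta$, and let $\alpha$ be a ranking of a set $A$ with $|A| \le 5h$. A set $B \subseteq V \setminus A$ with $|B| \le b$ \emph{blocks} $\alpha$ if no $A$-consistent ranking of $A \cup B$ extends both $\alpha$ and $\theta|_B$. The empty set does not block $\alpha$. Compute a maximal family of disjoint blocking sets, and call $\alpha$ \emph{plausible} if this family has at most $\lambda+rk$ members. Suppose $\alpha$ is a restriction of a solution close to $\theta$. Then every blocking set contains one of the $\lambda$ deleted vertices or a vertex of a violated constraint, so $\alpha$ is plausible.

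Declare $(\theta,T)$ hard if, for some set $P$ of $h$ pairs, the plausible rankings of $A=V(T) \cup V(P)$ that pass $T$ shatter $P$. In this case choose $2^h$ such rankings that shatter $P$. Let $X$ be the union of $A$ and of their families of disjoint blocking sets. By maximality, no set avoiding $X$ blocks any of them. This gives (i).

If $(\theta,T)$ is not hard, enumerate $V$ starting with $V(T)$. For $i \ge |V(T)|$, let $E_i$ consist of the rankings of the first $i$ vertices that pass $T$ and whose restrictions to at most $5h$ vertices are all plausible. No $E_i$ shatters $h$ pairs, so Observation~\ref{obs:list} lists $E_n$. This list contains every solution that is close to $\theta$ and passes $T$. If none of the lists contains a solution, then (ii) holds.
\end{proof}

From now on we assume that no solution was found. We keep only the centers $\theta$ that are hard with the empty pattern, and write $(A_\theta,X_\theta)$ for the corresponding witness.

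To build a selector we must combine several witnesses. A list of witnesses $(A_i,X_i)$ is \emph{separated} if $X_i \cap A_j \subseteq A_i$ for all $i,j$.

\begin{lemma}
\label{lem:separate}
Every list of witnesses has a separated sublist containing at least a fraction $\gamma$ of its entries, and such a sublist can be found in polynomial time.
\end{lemma}

\begin{proof}
Put each vertex in a set $W$ independently with probability $1/\kappa$, and keep the entries with $X_i \cap W=A_i$. They are separated, because $X_i \cap A_j \subseteq X_i \cap W$. Each entry is kept with probability at least $\kappa^{-5h}(1-1/\kappa)^\kappa \ge \gamma$. The method of conditional expectations finds a suitable $W$.
\end{proof}

\subsection{A common ranking for many centers}

We now use the absence of an $h$-selector for the first time. The argument is modelled on the construction of good sets in the stable regularity lemma of Malliaris and Shelah~\cite{MS14}.

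\begin{lemma}
\label{lem:common}
Let $\mathcal C$ be a non-empty set of centers and let $0<\varepsilon \le 1/10$. In polynomial time one can find $\mathcal G \subseteq \mathcal C$ with $|\mathcal G| \ge \gamma\,\varepsilon^{O(1)}|\mathcal C|$, a set $Y_0$ of $O(\kappa)$ vertices, and a ranking $\tau$ of $V\setminus Y_0$, with the following property. For every pair $e \subseteq V \setminus Y_0$, at most $\varepsilon|\mathcal G|$ centers $\theta \in \mathcal G$ satisfy $e \cap X_\theta=\emptyset$ and disagree with $\tau$ on $e$. The hidden constants do not depend on $\varepsilon$.
\end{lemma}

\begin{proof}
Take $H$ from Theorem~\ref{thm:ladder} with $m=2^h$. We grow a binary tree whose internal nodes are labelled by pairs and whose leaves hold non-empty sets of centers. Initially the root holds at least $\gamma|\mathcal C|$ centers whose witnesses $(A_\theta,X_\theta)$ are separated.

At each step, let $Y_0$ consist of the vertices that belong to $X_\theta$ for more than a tenth of the centers $\theta$ of some leaf. Then $|Y_0| \le 10 \cdot 2^H\kappa$. Take a leaf of depth less than $H$, holding a set $\mathcal G$. Look for a pair $e \subseteq V\setminus Y_0$ such that each orientation of $e$ is taken by more than $\varepsilon|\mathcal G|$ centers $\theta \in \mathcal G$ with $e \cap X_\theta=\emptyset$. If there is one, label the leaf by $e$ and give it two children holding these two sets of centers. At every other leaf, discard the centers with $e \cap X_\theta \neq\emptyset$; they form at most a fifth of that leaf.

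If there is no such pair, we stop and return $\mathcal G$ and $Y_0$. Fewer than $2^H$ steps have been made, so $|\mathcal G| \ge \gamma\varepsilon^{2^H}|\mathcal C|$. Each pair of $V\setminus Y_0$ has an orientation with the required property, and this orientation is taken by a fraction at least $4/5-\varepsilon>2/3$ of $\mathcal G$. Any three of these orientations thus occur together in some center. So they contain no cyclic triangle and define a ranking $\tau$.

It remains to show that we stop before all leaves reach depth $H$. Otherwise, pick a center at each leaf and let $\theta_i$ and $q_j$, for $1 \le i,j \le 2^h$, be given by Theorem~\ref{thm:ladder}. By construction, every pair labelling the tree avoids every $X_{\theta_i}$. Let $U$ be the union of the sets $A_{\theta_i}$ and of the pairs compared by the $q_j$. Then $|U| \le b$, and $U \setminus A_{\theta_i}$ avoids $X_{\theta_i}$ by separation. The witness of $\theta_i$ gives a family $F_i$ of $A_{\theta_i}$-consistent rankings of $U$ that shatters $h$ pairs. Its members satisfy $q_j$ if and only if $i \le j$.

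Place $F_1,\dots,F_{2^h}$ in order at the leaves of a complete binary tree of depth $h$. To the node above the leaves $i,\dots,i'$, assign the test $q_{i'} \wedge \neg q_{i-1}$, omitting the second comparison if $i=1$. This is an $h$-selector on $R[U]$, a contradiction.
\end{proof}

Let $0<\eta \le 1$ be a number fixed later, and apply Lemma~\ref{lem:common} with $\varepsilon=\eta/(16D^{2h})$. We now limit the ways in which solutions can depart from $\tau$.

A \emph{$\tau$-test} has two \emph{ends} $z <_\tau z'$ in $V \setminus Y_0$. It is either an \emph{inversion} $z'<z$, or an \emph{insertion} $z<x<z'$ of a vertex $x \in V\setminus\{z,z'\}$. A \emph{menu} is a set of $D$ inversions with pairwise disjoint ends, or a set of $D$ insertions of one vertex whose closed intervals $[z,z']$ in $\tau$ are pairwise disjoint. Write $Tt$ for the pattern $T$ followed by the test $t$.

\begin{definition}[Wide pattern]
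A pattern $T$ of $h$ $\tau$-tests is \emph{wide} if $(\theta,T)$ is hard for at least $\eta|\mathcal G|$ centers $\theta \in \mathcal G$. A shorter pattern $T$ of $\tau$-tests is \emph{wide} if there is a menu such that $Tt$ is wide for all its tests $t$.
\end{definition}

The wide patterns can be computed in polynomial time, by decreasing length, using maximum matchings and maximum families of disjoint intervals.

\begin{lemma}
\label{lem:wide}
The empty pattern is not wide.
\end{lemma}

\begin{proof}
Suppose it is. Unfolding the definition gives a complete $D$-ary tree of depth $h$ with a test at each non-root node. The tests of the children of any node form a menu, and the tests on the path to a leaf $\ell$ form a wide pattern $T_\ell$. We extract a selector from this tree in three steps.

\emph{Choosing centers.} Let $N$ be the set of ends of all these tests, so $|N| \le 4D^h$. By Lemma~\ref{lem:common}, at most $\binom{|N|}{2}\varepsilon|\mathcal G|<\eta|\mathcal G|$ centers $\theta\in\mathcal G$ disagree with $\tau$ somewhere on $N \setminus X_\theta$. So each leaf $\ell$ has a center $\theta_\ell$ that agrees with $\tau$ on $N \setminus X_{\theta_\ell}$ and such that $(\theta_\ell,T_\ell)$ is hard. We give $\ell$ the witness
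$$(A_\ell,X_\ell)=(A_{\theta_\ell,T_\ell},\ X_{\theta_\ell,T_\ell} \cup X_{\theta_\ell}).$$

\emph{Separating.} Use Lemma~\ref{lem:separate} to keep at least a fraction $\gamma$ of the leaves, with separated witnesses. In a complete $D$-ary tree of depth $j$, a set of leaves that does not contain the leaves of a complete $w$-ary subtree of depth $j$ has density at most $j(w-1)/D$. This follows by induction, since fewer than $w$ children of the root can have such a subtree of depth $j-1$ below them. As $\gamma>h(w-1)/D$, we can pass to a complete $w$-ary subtree of depth $h$ whose leaves are all kept.

Let $U$ be the union of the sets $A_\ell$ over its leaves. Then $|U| \le b$, the set $U$ contains the vertices of all remaining tests, and $U\setminus A_\ell$ avoids $X_\ell$. The witness of $\ell$ gives a family $F_\ell$ of $2^h$ rankings of $U$ that shatters $h$ pairs. Its members are $A_\ell$-consistent, pass $T_\ell$, and agree with $\tau$ on $(N \cap U)\setminus A_\ell$.

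\emph{Removing unwanted tests.} A member of $F_\ell$ passes at most $5h+1$ of the tests at the children of any node. Indeed, at most $5h$ of these tests have an end in $A_\ell$. Among the others, it passes no inversion and at most one insertion.

At every internal node, choose two children uniformly and independently. The nodes reached from the root form a complete binary tree of depth $h$. A \emph{fault} is a pair of reached nodes $(\ell,u)$, where $\ell$ is a leaf, $u$ is off the path to $\ell$, and some member of $F_\ell$ passes the test of $u$. Fix a leaf $\ell$ and an internal node $v$, and condition on both being reached. At most $2^h(5h+1)$ children of $v$ can form a fault with $\ell$, and each is chosen with probability at most $2/w$. Fewer than $4^h$ pairs $(\ell,v)$ are reached. So the expected number of faults is at most $4^h\cdot 2^h(5h+1)\cdot 2/w<1$. A choice without faults is an $h$-selector on $R[U]$, a contradiction.
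\end{proof}

\subsection{The reduction rule}

\noindent \textbf{Local problems.} A \emph{local problem} is a triple $J=(\tau,Y,G)$, where $\tau$ ranks $V \setminus Y_0$, the set $Y\subseteq V$ contains $Y_0$, and $G$ is a set of gaps of $\tau$. Its \emph{candidates} are the rankings that keep $V \setminus Y$ as in $\tau$ and put each vertex of $Y$ in a gap from $G$, with any order inside a gap. It is \emph{positive} if some candidate is a solution.

A \emph{placement} of $A \subseteq Y$ assigns a gap from $G$ to each vertex of $A$ and orders the vertices that share a gap. Whether a candidate violates $S$ depends only on its placement of $S \cap Y$. For each $A \subseteq Y$ with $0\le|A| \le r$ and each placement of $A$, \emph{mark} the violated constraints $S$ with $S \cap Y=A$, stopping once $k+1$ have been marked. Let $M(J)$ be the union of $Y$ and of all marked constraints.

The table of the numbers of marked constraints has $(|Y|+|G|+k)^{O(1)}$ bits, and $|M(J)|$ obeys the same bound. The table determines whether $J$ is positive, and this question is in NP.

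\begin{observation}
\label{obs:marks}
A candidate of $J$ that agrees with a solution on $M(J)$ is a solution.
\end{observation}

\begin{proof}
The constraints marked for the placements used by the candidate are all violated by the solution. So there are at most $k$ of them. In particular the marking never stopped early for these placements, and the candidate violates nothing else.
\end{proof}

\noindent \textbf{A search tree.} Given $\mathcal G$, $Y_0$ and $\tau$, we build a tree of depth at most $h$ whose nodes are patterns that are not wide. The root is the empty pattern, as allowed by Lemma~\ref{lem:wide}. Let $T$ be a node with fewer than $h$ tests. Call a $\tau$-test $t$ \emph{special} if $Tt$ is wide. No menu consists of special tests, which gives two small sets.
\begin{itemize}
\item The ends of a maximal family of disjoint special inversions form a set of fewer than $2D$ vertices that meets every special inversion. Let $Y$ be the union of this set and $Y_0$.
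\item For each $x \in Y$, there are no $D$ disjoint intervals among the special insertions of $x$. So we can choose fewer than $D$ vertices that meet all these intervals. Let $G$ consist of the gaps of $\tau$ adjacent to the chosen vertices, over all $x \in Y$, and of the two extreme gaps.
\end{itemize}
Set $J_T=(\tau,Y,G)$. The children of $T$ are the patterns $Tt$, where $t$ is a $\tau$-test that is not special and has all its vertices in $M(J_T)$.

The sizes of $Y$, $G$ and $M(J_T)$ are bounded by polynomials in $\kappa$ that do not depend on $\eta$. So the tree has at most $\Lambda=\kappa^{O(1)}$ nodes, where $\Lambda$ does not depend on $\eta$ either. We fix $\eta=1/(2\Lambda)$.

The algorithm maintains a set $\mathcal C$ of centers and a list $\mathcal J$ of local problems. Its invariant is that \emph{if $R$ has a solution, then some solution is close to a member of $\mathcal C$ or some member of $\mathcal J$ is positive}. Initially $\mathcal J$ is empty and $\mathcal C$ contains all the centers we kept. The invariant then holds by Lemmas~\ref{lem:centers} and~\ref{lem:hard}.

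\begin{polyrule}
\label{rule:main}
If $\mathcal C \neq \emptyset$, compute $\mathcal G$, $Y_0$, $\tau$ and the search tree. Add all the problems $J_T$ to $\mathcal J$. Delete from $\mathcal C$ every $\theta \in \mathcal G$ such that $(\theta,T)$ is hard for no node $T$ of depth $h$.
\end{polyrule}

\begin{lemma}
\label{lem:sound}
Rule~\ref{rule:main} preserves the invariant and deletes at least $|\mathcal G|/2$ centers.
\end{lemma}

\begin{proof}
A node of depth $h$ is not wide, so it saves fewer than $\eta|\mathcal G|$ centers from deletion. At most $\Lambda\eta|\mathcal G|=|\mathcal G|/2$ centers of $\mathcal G$ are saved in total.

Let $\sigma$ be a solution close to a deleted center. By Lemma~\ref{lem:hard}(ii), it passes no node of depth $h$. Descending from the root, we find a node $T$ of smaller depth such that $\sigma$ passes $T$ but none of its children. Write $J_T=(\tau,Y,G)$ and $M=M(J_T)$. Every $\tau$-test inside $M$ that $\sigma$ passes is special. Since $Y$ meets all special inversions, $\sigma$ agrees with $\tau$ on $M \setminus Y$.

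In $\sigma|_M$, the vertices of $M \setminus Y$ cut $Y$ into blocks. We put each block, ordered as in $\sigma$, into one gap of $G$. An initial or final block goes to the corresponding extreme gap. Any other block lies between two consecutive vertices $z<_\tau z'$ of $M\setminus Y$. For $x$ in this block, $\sigma$ passes $z<x<z'$, so this insertion is special. Hence $[z,z']$ contains a chosen vertex. One of the two gaps adjacent to that vertex lies between $z$ and $z'$, and we put the block there.

The resulting candidate agrees with $\sigma$ on $M$. By Observation~\ref{obs:marks}, $J_T$ is positive.
\end{proof}

\begin{theorem}
\label{thm:kernel}
If $\Gamma$ has finite dimension and is not branching, then \Dense{} has a polynomial compression to a language in NP. If moreover \Dense{} is NP-hard, it has a polynomial kernel.
\end{theorem}

\begin{proof}
If $\log n \ge k^2$, Theorem~\ref{thm:fpt} solves the instance in polynomial time. Otherwise $\kappa=k^{O(1)}$. Apply Rule~\ref{rule:main} until $\mathcal C$ is empty. There are $n^{O(1)}$ centers initially. By Lemmas~\ref{lem:common} and~\ref{lem:sound}, each application deletes at least a fraction $\kappa^{-O(1)}$ of those remaining. So there are $\kappa^{O(1)}\log n=k^{O(1)}$ applications, each adding $k^{O(1)}$ local problems with tables of size $k^{O(1)}$. At the end, $R$ has a solution if and only if one of these problems is positive. We output their tables. If \Dense{} is NP-hard, we reduce this question back to it.
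\end{proof}

\section{Lower bounds}
\label{sec:lower}

In this section $\Gamma$ is monotone. A \emph{clause} is a disjunction of comparisons. To \emph{impose} a clause on an instance, we consider every constraint $S$ containing all its vertices, and remove from $\Sat(S)$ the rankings that falsify it. By monotonicity, the result is an instance of $\Gamma$. The following is immediate.

\begin{observation}
\label{obs:impose}
Let $n \ge r$. A ranking that satisfies all imposed clauses violates the same constraints as before. A ranking that falsifies an imposed clause on at most $r$ vertices violates some constraint. If that clause has fewer than $r$ vertices, it violates at least $n-r+1$ constraints.
\end{observation}

\subsection{NP-hardness}

\begin{lemma}
\label{lem:ramsey}
If $\Gamma$ is not rigid, an $(m,m')$-pocket and its set $P$ can be built in time polynomial in $m+m'$. If $\Gamma$ has infinite dimension, an instance and a set of $m$ pairs shattered by its consistent rankings can be built in time polynomial in $m$.
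\end{lemma}

\begin{proof}
In a pocket, any $P' \subseteq P$ and $Z' \subseteq Z$ induce a pocket on $V(P') \cup Z'$. A graph with many edges contains a large matching or a large star. So for arbitrarily large $N$ there are pockets with pairs $\{a_i,b_i\}$ and with $Z=\{z_1,\dots,z_N\}$, where $1 \le i \le N$, and in which the pairs are disjoint or all $b_i$ are equal. We may assume that the same one of these two shapes always occurs.

Colour each sequence $i_1<\dots<i_r$ by the instance induced on the vertices with these indices, after renaming index $i_j$ to $j$. There are finitely many colours. By Ramsey's theorem, one fixed colour occurs in monochromatic pockets of unbounded size, and hence of every size $N\ge r$. A constraint involves at most $r$ indices, so this colour determines the whole pocket. An algorithm that stores the colour can output the pocket with $N=\max(m,m',r)$ and restrict it.

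The second statement has the same proof, with consistent rankings and without $Z$.
\end{proof}

\begin{theorem}
\label{thm:nphard}
Let $\Gamma$ be monotone.
\begin{enumerate}[(i)]
\item If $r \ge 6$ and $\Gamma$ has infinite dimension, then \Dense{} is NP-complete for $k=0$.
\item If $r \ge 7$ and $\Gamma$ is not rigid, then for every $\delta>0$ it is NP-complete for $k \le n^\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a 3-CNF formula with $m \ge r^2$ variables. For (i), build an instance whose consistent rankings shatter a set $P$ of $m$ pairs, and let $k=0$. For (ii), let $k=(2m)^r$ and build an $(m,m')$-pocket with $m'=\lceil k^{1/\delta}\rceil+k+r$. In both cases, $P$ is shattered by rankings that violate at most $k$ constraints.

Represent each variable by the orientation of one pair of $P$, and impose the clauses of the formula. Each involves at most six vertices. By Observation~\ref{obs:impose}, the new instance has a solution if and only if the formula is satisfiable.
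\end{proof}

\subsection{Incompressibility}

The use of a tree to select one of many instances at small cost follows Kratsch and Wahlstr\"om~\cite{KW09}. Our selectors are not given by an algorithm, so we supply them as advice. We include the counting argument of Fortnow and Santhanam~\cite{FS11} to show that advice does no harm.

\begin{theorem}
\label{thm:nokernel}
If $\Gamma$ is monotone and branching and $r \ge 11$, then \Dense{} has no polynomial compression unless $\mathrm{coNP} \subseteq \mathrm{NP/poly}$.
\end{theorem}

\begin{proof}
Suppose there is a compression. Consider 3-CNF formulas on $s$ fixed variables, viewed as sets of clauses. There are $2^{O(s^3)}$ of them. Set $k=(5s)^r$. Let $N=2^j$ be the least power of two exceeding both $(k+r)^4$ and the bound on the output length of the compression for parameter $k$. Then $N$ is polynomial in $s$, and $j \le s$ for large $s$.

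Take an $s$-selector, and write $t_u$ for the test of a node $u$. For each of the $N$ nodes $u$ of depth $j$, choose a leaf $\ell(u)$ below $u$ and a set $P_u$ of $s$ pairs shattered by $F_{\ell(u)}$. Restrict the instance to the vertices of the sets $P_u$ and of the tests of depth at most $j$. This instance, with these pairs and tests, has size polynomial in $s$ and is our advice. The $N$ tests of depth $j$ are distinct, so its number $n$ of vertices satisfies $n^4 \ge N$. Hence $n>k+r$.

Given formulas $\varphi_u$, one for each node $u$ of depth $j$, impose clauses expressing:
\begin{itemize}
\item $t_{u'} \vee t_{u''}$, where $u',u''$ are the children of the root;
\item $t_u \Rightarrow t_{u'} \vee t_{u''}$, for each non-root node $u$ of depth less than $j$ with children $u',u''$;
\item $t_u \Rightarrow \varphi_u$, for each node $u$ of depth $j$, with the variables of $\varphi_u$ represented by $P_u$.
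\end{itemize}
In conjunctive normal form, each clause has at most five comparisons, and so at most $10<r$ vertices. By Observation~\ref{obs:impose}, a solution satisfies all of them. It therefore passes some test $t_u$ of depth $j$ and encodes a satisfying assignment of $\varphi_u$. Conversely, if $\varphi_u$ is satisfiable, take a member of $F_{\ell(u)}$ that encodes a satisfying assignment. Its restriction satisfies all imposed clauses and violates at most $k$ constraints.

Composing with the compression gives a map $f$ from $N$-tuples of formulas to strings of length less than $N$. It is computable in polynomial time from the advice. Its value is a no-instance of the target language exactly when all $N$ formulas are unsatisfiable.

Let $\mathcal U$ be a non-empty set of unsatisfiable formulas. Some string is the image of at least $(|\mathcal U|/2)^N$ tuples from $\mathcal U^N$, and these tuples involve at least half of $\mathcal U$. Start with all unsatisfiable formulas, remove those involved, and repeat. We obtain $O(s^3)$ no-instances such that a formula is unsatisfiable if and only if it occurs in a tuple that $f$ maps to one of them. With these strings as further advice, unsatisfiability is in $\mathrm{NP/poly}$.
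\end{proof}

\begin{proof}[Proof of the Main Theorem]
Part (1) consists of Theorems~\ref{thm:fpt} and~\ref{thm:nphard}(i), and part (3) of Theorems~\ref{thm:rigid} and~\ref{thm:nphard}(ii). Part (2) follows from Theorems~\ref{thm:kernel} and~\ref{thm:nokernel}, with one remark. If $\Gamma$ is monotone and $r \ge 7$, then by part (3) the problem has a linear vertex-kernel or is NP-hard. In the second case the compression yields a kernel.
\end{proof}

\section{Classification of several ranking $r$-CSPs}
\label{sec:examples}

\subsection{Fragile constraints}

Say that $\Gamma$ is \emph{fragile at $i$}, where $1 \le i<r$, if no member of $\Gamma$ contains two rankings that differ by exchanging positions $i$ and $i+1$. The weakly fragile constraints of~\cite{KS11} are in particular fragile at $1$ and at $r-1$.

\begin{lemma}
\label{lem:fragile}
If $\Gamma$ is fragile at some $i$, it has finite dimension. If it is fragile at some $i \le r-2$ and at some $j \ge 2$, possibly equal, it is rigid.
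\end{lemma}

\begin{proof}
The \emph{frame} of a ranking is the sequence of its first $r$ and last $r$ vertices. Take two consistent rankings with the same frame, and vertices $u,v$ outside it. Consider the constraint formed by $u$, $v$, the first $i-1$ vertices and the last $r-i-1$ vertices. By fragility at $i$, the two rankings agree on $\{u,v\}$. So a consistent ranking is determined by its frame. Applying this to the instance induced by a shattered set $P$ gives $2^{|P|} \le (2|P|)^{2r}$, which bounds $|P|$.

Now take an $(h,h)$-pocket with $h>2r$, and two $V(P)$-consistent rankings with the same frame. Pick $z \in Z$ outside the frame. Both rankings satisfy all constraints containing $z$, so as above they agree on every pair containing $z$. Let $u,v$ be other vertices outside the frame. If both precede $z$, use the constraint formed by $u,v,z$, the first $i-1$ and the last $r-i-2$ vertices. If both follow $z$, use $u,v,z$, the first $j-2$ and the last $r-j-1$ vertices. In all cases the rankings agree on $\{u,v\}$. Hence $2^h \le (3h)^{2r}$, which bounds $h$.
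\end{proof}

\begin{corollary}
For $r \ge 3$, every weakly fragile dense ranking $r$-CSP has a linear vertex-kernel. So does dense \textsc{Cyclic Ordering}. So does, for each fixed $1<i<r$, the problem in which every $r$-set selects the vertex that must be ranked $i$-th in it.
\end{corollary}

\begin{proof}
These languages are fragile at $1$ and $r-1$, at $1$ and $2$, and at $i-1$ and $i$, respectively.
\end{proof}

\subsection{The problems of Perez}

As in~\cite{Per12}, assume here that no member of $\Gamma$ contains all rankings. The language is \emph{$l$-simply characterized}, with $l \ge r$, if no instance on $l$ vertices has both a consistent ranking and a ranking violating exactly one constraint. The next lemma shows that a linear vertex-kernel exists without the approximation algorithm assumed in~\cite{Per12}.

\begin{lemma}
Every $l$-simply characterized language is rigid.
\end{lemma}

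\begin{proof}
Call two rankings of an $r$-set \emph{equivalent} if no constraint of $\Gamma$ distinguishes them. The equivalence classes form a language $\Gamma'$. Two consistent rankings of an instance on $l$ vertices are equivalent on each $r$-set $S$. Otherwise we could replace $\Sat(S)$ by a constraint that only one of them satisfies.

In an $(h,h)$-pocket with $h \ge l$, extend any constraint meeting $Z$ to a set of $l$ vertices by adding vertices of $Z$. This set has fewer than $r$ vertices in $V(P)$, so all $V(P)$-consistent rankings are consistent on it. They are therefore equivalent on every constraint meeting $Z$, and give an $(h,h)$-pocket of $\Gamma'$. It suffices to prove that $\Gamma'$ is rigid.

By closure under renaming, exchanging positions $i$ and $i+1$ either always or never preserves equivalence. Let $I$ be the set of $i$ for which it never does. This set is not empty, and $\Gamma'$ is fragile at each $i \in I$. Lemma~\ref{lem:fragile} applies unless $I=\{r-1\}$ or, symmetrically, $I=\{1\}$. If $I=\{r-1\}$, satisfaction depends only on the last vertex of a constraint. Take a satisfying and a violating ranking of one constraint, and append the same $l-r$ vertices to both. All other constraints can be chosen to be satisfied by both rankings, a contradiction.
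\end{proof}

In \textsc{$r$-Dense Feedback Arc Set}, each constraint selects the vertex that must come last. The next lemma places this problem in the intermediate class, which explains why it needed a separate treatment in~\cite{Per12}.

\begin{lemma}
For $r \ge 3$, the language of all subsets of constraints of \textsc{$r$-Dense Feedback Arc Set} has finite dimension, and is neither rigid nor branching.
\end{lemma}

\begin{proof}
It is fragile at $r-1$. All rankings of a set $A$, followed by a fixed ranking of $Z$, have the same last vertex in each constraint meeting $Z$. This gives pockets of all sizes.

Take two distinct rankings that each violate at most $k$ constraints. Let $j$ be the last position where they differ, and let $u,v$ be the vertices they put there. Their first $j$ vertices form the same set, and each $r$-subset of it containing $u$ and $v$ is violated by one of them. So $\binom{j-2}{r-2} \le 2k$, and $j \le 2k+r$. In an $h$-selector, all rankings thus coincide except for the order within one set of $h^{O(1)}$ vertices. Tests define only $h^{O(1)}$ distinct functions on these rankings, whereas the leaves require $2^h$. This bounds $h$.
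\end{proof}

\subsection{Constraints with few satisfying rankings}

For $q \ge 1$, let $\Gamma_{r,q}$ be the monotone language of all constraints with at most $q$ satisfying rankings.

\begin{lemma}
The language $\Gamma_{r,q}$ has finite dimension if and only if $q<2^{\lfloor r/2\rfloor}$. It is rigid if $q<2^{\lfloor (r-1)/2\rfloor}$. It is branching if $r$ is even and $q=2^{r/2}-1$.
\end{lemma}

\begin{proof}
A constraint containing $\lfloor r/2\rfloor$ pairs of a set shattered by consistent rankings has at least $2^{\lfloor r/2\rfloor}$ satisfying rankings. In a pocket, the same count applies to a constraint containing $\lfloor (r-1)/2\rfloor$ pairs of $P$ and a vertex of $Z$. This proves finite dimension and rigidity in the stated ranges.

For the other statements, cut a fixed ranking into consecutive pairs. A \emph{swap ranking} is obtained by reversing some of these pairs. On an $r$-set containing $i$ whole pairs, the swap rankings induce $2^i$ rankings. So the dimension is infinite when $q \ge 2^{\lfloor r/2\rfloor}$.

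Let $r$ be even and $q=2^{r/2}-1$. Use one pair for each non-root node of the binary tree of depth $h$, and $h$ extra pairs. Let $\Sat(S)$ consist of the restrictions of the swap rankings, except that when $S$ is a union of $r/2$ pairs we forbid reversing all of them. The test of a node says that its pair is reversed. The members of $F_\ell$ reverse the pairs on the path to $\ell$ and any subset of the extra pairs. Each violates at most $(2h)^{r/2}$ constraints, so this is an $h$-selector.
\end{proof}

\begin{corollary}
For even $r \ge 12$ and $q=2^{r/2}-1$, the problem \textsc{Dense}$(\Gamma_{r,q})$ is FPT, but has no polynomial kernel unless $\mathrm{coNP} \subseteq \mathrm{NP/poly}$.
\end{corollary}

\section{Conclusion}

For monotone languages of arity at least $11$, and assuming $\mathrm{coNP} \not\subseteq \mathrm{NP/poly}$, a dense ranking CSP is FPT exactly when its dimension is finite. It has a polynomial kernel exactly when, in addition, it is not branching. The algorithms apply to all languages meeting these conditions, but the lower bounds do not cover small arities or non-monotone languages.

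Some restriction on the arity is necessary. For $r \in\{3,4,5\}$, the monotone language generated by the restrictions of swap rankings has infinite dimension. Yet each of its constraints fixes all but at most two comparisons, so the case $k=0$ reduces to 2-SAT. The bound $r \ge 6$ in Theorem~\ref{thm:nphard}(i) is thus optimal unless $\mathrm{P}=\mathrm{NP}$. We do not know the optimal bounds in Theorems~\ref{thm:nphard}(ii) and~\ref{thm:nokernel}, and a full classification for $r=3$ would be particularly interesting.

Two further questions remain. Is there an algorithm that decides whether a given language is branching? And does finite dimension always give a running time of $2^{o(k)}n^{O(1)}$, as it does for \FAST{} and \textsc{Dense Betweenness}?

\end{document}
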